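# The Price of Imbalance in Distributed Convex Optimization with Unknown Row-Stochastic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ nodes minimizes an average of Lipschitz convex functions on a bounded subset of $\mathbb R^m$, subject to private inequality constraints. In each round a node sends $d\ge m+1$ real numbers. It observes only a weighted average of its neighbors' messages, with unknown time-varying row-stochastic weights. Suppose that over any $D$ rounds the influence of each node on each node lies within $(1\pm\delta)/n$, where $\delta\le1/2$. We prove that the optimal worst-case number of rounds for a randomized algorithm to reach accuracy $\varepsilon$ is
$$D\Big(1+\frac{\min\{\delta^2n,\ \delta^4/\varepsilon^2\}}{d}\Big),$$
up to logarithmic factors and a factor $m^3$. If the influences are only known to be positive, the same formula holds with constant $\delta$. The lower bound permits discontinuous update rules and unlimited memory and precision. For $D=1$ it holds on a fixed complete graph.

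## I. INTRODUCTION

Many networked systems compute by repeatedly averaging the states of neighbors. When the graph is balanced, all nodes have the same long-run influence, and averaging combined with local subgradient steps minimizes the sum of the local costs [2]. On an unbalanced digraph the same iteration minimizes a wrongly weighted sum. This paper determines how much communication is needed to remove that bias.

Push-sum methods remove it by using out-degrees [3]. When these are unavailable, the usual remedy is to enlarge the state. On a fixed graph, each node can estimate the Perron vector with $n$ extra variables [4]. For time-varying graphs, Xie, You, Tempo, Song and Wu [1] turn the local costs into constraints through an epigraph form, again with $n$ extra variables. They close by asking for fewer augmented variables and a faster rate. The recent protocol of Liang, Song and Yuan [5] averages at a geometric rate over time-varying digraphs, but still carries $n$ extra variables. Randomized averaging based on minima [6] avoids them, but requires nodes to read their neighbors' messages separately.

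Less is known about what is necessary. The bound in [7] concerns differentiable updates with one scalar state. The closest result is due to Kuhn and Oshman [8]: approximating the size of a directed network with $b$-bit messages takes $\Omega(\min\{n,\varepsilon^{-2}\}/b)$ rounds. It rests on communication complexity (see [9]). It does not directly limit real-valued messages, one of which can encode arbitrarily many bits, and it does not measure the effect of imbalance.

We study all algorithms that use the network only through weighted averages, as those of [1], [4], [5] do. For fixed decision dimension, we show that imbalance $\delta$ costs $\min\{\delta^2n,\delta^4/\varepsilon^2\}$ transmitted variables per node, up to logarithmic factors. Within this model there are three consequences.

- Plain averaging has a bias of order $\delta$. For fixed $m$, accuracy $\delta^2$ is nevertheless reachable in $D$ times a polylogarithmic number of rounds.
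- One augmented variable suffices for accuracy $\varepsilon$ in $O(D/\varepsilon^2)$ rounds, for every $m$, $n$ and imbalance.
- For fixed $\delta>0$, a geometric rate independent of $n$ requires messages of dimension $\Omega(n/\log^2n)$, even for scalar quadratic costs.

Section II gives the model, Section III the algorithm, and Section IV the main results and their proofs. Section V concludes.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. For symmetric matrices, $\preceq$ is the semidefinite order and $G^+$ is the pseudoinverse. Norms are Euclidean.

## II. Problem Formulation and Motivation

### A. Distributed Constrained Optimization

The problem is
$$\min_{x\in X}\ F(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{subject to}\quad g_i^l(x)\le0\ \text{ for all }i,l. \tag{1}$$
Only node $i$ knows $f_i$ and its finitely many constraints $g_i^l$.

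**Assumption 1 (Problem class).** The common set $X\subset\mathbb R^m$ is compact and convex, has nonempty interior, and lies in the unit ball. All $f_i$ and $g_i^l$ are convex and 1-Lipschitz, and (1) is feasible.

Let $x^*$ be a minimizer and $F^*=F(x^*)$. A point $x\in X$ is an *$\varepsilon$-solution* if $F(x)\le F^*+\varepsilon$ and $g_i^l(x)\le\varepsilon$ for all $i,l$.

The network is a sequence $\{A^k\}_{k\ge0}$ of nonnegative row-stochastic matrices. It may depend on the problem but not on the algorithm's random choices.

**Assumption 2 (Connectivity).** Every product $A^{k+D-1}\cdots A^k$ has positive entries.

**Assumption 3 (Imbalance $\delta$).** Every such product has all entries in $[(1-\delta)/n,(1+\delta)/n]$.

If the graphs have self-loops and every $B$ consecutive graphs have a strongly connected union, as in [1], Assumption 2 holds with $D=(n-1)B$. Suppose also that the products approach their rank-one limits at a uniform geometric rate, and that the limiting weights lie within $(1\pm\delta/2)/n$. Then Assumption 3 holds for sufficiently large $D$.

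### B. Mixing Algorithms

In round $k$ of a *mixing algorithm of dimension $d$*, node $j$ sends $\theta_j^k\in\mathbb R^d$ and receives
$$\sum_{i=1}^na_{ji}^k\theta_i^k .$$
It sees neither the weights nor the individual messages. For each choice of local data, its messages and output may be arbitrary Borel functions of its past receptions and of a shared random seed. Nodes know their indices and the parameters $n,D,\delta,\varepsilon$. The number of augmented variables is $d-m$.

Let $T_\delta$ be the least number of rounds in which some mixing algorithm makes all nodes output $\varepsilon$-solutions with probability at least $2/3$, for every problem and network satisfying Assumptions 1 and 3. Define $T_\infty$ in the same way with Assumption 2 in place of Assumption 3.

Sampling individual nodes to estimate a bias of size $\delta$ suggests a cost of $\delta^2/\varepsilon^2$. However, the weighted sum of about $\delta^{-2}$ randomly chosen bits can be rounded to their exact count. One transmitted variable therefore does the work of about $\delta^{-2}$ samples.

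## III. Distributed Algorithms Over Unbalanced Digraphs

An *epoch* consists of $D$ consecutive rounds. The algorithms in this section use only private randomness.

### A. Flooding

Suppose some nodes, called sources, hold vectors in $\mathbb R^p$. A node holding a vector $u$ sends $(u,1)$, and all other nodes send zero. A node without a vector that receives $(z,t)$ with $t>0$ stores $z/t$.

Every stored vector is a convex combination of the source vectors. If a source exists, Assumption 2 ensures that all nodes hold a vector after one epoch. Otherwise all nodes learn that there is no source. With a single source, this is an exact broadcast. In particular, $\lfloor d/2\rfloor$ scalars with known owners can be broadcast per epoch.

### B. Counting by Rounding

Let node $j$ hold a bit $b_j$, and put $p=n^{-1}\sum_jb_j$. Suppose the nodes start an epoch with vectors $\theta_j$ and then keep forwarding their latest reception. Under Assumption 3, node 1 obtains $n^{-1}\sum_jw_j\theta_j$ with $|w_j-1|\le\delta$. The weights $w_j$ can change between epochs.

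A *test of size* $s\in(0,n]$ uses independent Bernoulli variables $\chi_j$ of mean $s/n$. In one epoch, node 1 observes
$$W=\frac1n\sum_jw_jb_j,\qquad V=\sum_jw_j\chi_jb_j .$$
Since $W$ can be shared, $d-1$ tests fit in an epoch. Given an estimate $\hat p$, node 1 *decodes* the test by computing
$$\hat Z=\operatorname{round}\big(V-s(W-\hat p)\big),\qquad \hat p^{\,\prime}=W-\frac{V-\hat Z}{s}. \tag{2}$$

> **Algorithm 1: Counting with accuracy $\eta$ and confidence parameter $L$**
>
> 1. Set $K_0=\lceil512\delta^2Ln\rceil$, $K_1=4+\lceil(96\delta^2L/\eta)^2\rceil$, $s_0=n/K_0$ and $\hat p=1/2$.
> 2. For $i=\lceil\log_2(2n)\rceil,\dots,1$, decode a test of size $2^{-i}s_0$ and replace $\hat p$ by $\hat p^{\,\prime}$. Then keep $\hat p$ fixed.
> 3. If $K_0\le K_1$, each node joins exactly one of $K_0$ tests of size $s_0$, chosen uniformly. Output the sum of the decoded $\hat Z$, divided by $n$.
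> 4. Otherwise, decode $K_1$ independent tests of size $s_0$ and output the mean of the values $\hat p^{\,\prime}$.

### C. Constrained Optimization

The outer loop is the classical center-of-gravity method, run by node 1. The averages it needs are supplied by Lemma 2 below.

> **Algorithm 2: Distributed cutting planes**
>
> Set $P_0=X$. For $t=0,\dots,\lceil3m\ln(8/\varepsilon)\rceil$:
>
> 1. Broadcast the centroid $x_t$ of $P_t$.
> 2. Each node with a constraint exceeding $\varepsilon$ at $x_t$ floods a subgradient of that constraint. If there is such a node, let $u_t$ be the vector stored by node 1.
> 3. Otherwise call the step *productive*. Compute $u_t$ within $\varepsilon/8$ of the average of local cost subgradients, and estimate $F(x_t)-F(x_0)$ within $\varepsilon/8$.
> 4. If $u_t=0$, leave the loop. Otherwise set $P_{t+1}=P_t\cap\{x:u_t^T(x-x_t)\le0\}$.
>
> Broadcast the productive point with the smallest estimated cost.

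**Remark 1.** Any convex combination of the subgradients in Step 2 gives a valid cut. This is the insensitivity of constraints to weights that motivates [1]. Only the costs require accurate averaging.

**Remark 2.** Rounding a noisy superposition to an integer is familiar from compute-and-forward [10]. The doubling in Algorithm 1 resembles iterative phase estimation [11].

## IV. Complexity Analysis

### A. Main Results

**Theorem 1 (Price of imbalance).** Let $n\ge2$, $d\ge m+1$, $0<\varepsilon\le1/4$ and $0<\delta\le1/2$. Put $\Phi=\min\{\delta^2n,\delta^4/\varepsilon^2\}$. Then
$$cD\Big(1+\frac{\Phi}{d\ln^2(n/\varepsilon)}\Big)\ \le\ T_\delta\ \le\ Cm^3D\Big(1+\frac\Phi d\Big)\ln^C\frac{nm}\varepsilon .$$
The same bounds hold for $T_\infty$ with $\Phi=\min\{n,\varepsilon^{-2}\}$. The lower bounds use only linear costs in one coordinate and no private constraints. For $D=1$ they use a fixed matrix.

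**Theorem 2 (The two extremes).**

(a) For $d=m+1$ and $0<\varepsilon\le1$, we have $T_\infty\le111D/\varepsilon^2$.

(b) Fix $\delta\in(0,1/2]$, $\lambda\in(0,1)$ and $\beta>0$. Let $X=[0,1]$ and $f_i(x)=(x-b_i)^2/2$ with $b_i\in\{0,1\}$. Suppose the estimate $x_1^k$ of node 1 in a mixing algorithm satisfies $\mathbb E|x_1^k-x^*|\le n^\beta\lambda^k$ for all $k$, all $b$, and all fixed matrices satisfying Assumption 3 with $D=1$. Then $d=\Omega(n/\ln^2n)$.

### B. Proof of the Upper Bounds

We use Bernstein's inequality [12] in the following form. A sum of independent centered variables, each bounded by $\delta$ and with total variance at most $v$, exceeds $\sqrt{2vL}+\delta L$ in absolute value with probability at most $2e^{-L}$.

**Lemma 1 (Counting).** Let Assumption 3 hold, with $L\ge1$ and $\delta L\le1/16$. Algorithm 1 has error at most $\eta$, except with probability $10ne^{-L}$. It uses
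$$O\big(\ln n+\min\{\delta^2Ln,\ \delta^4L^2/\eta^2\}/d\big)$$
epochs.

*Proof.* For a test of size $s\le s_0$, put
$$Z=\sum_j\chi_jb_j,\qquad \nu=\sum_j(\chi_j-s/n)(w_j-1)b_j .$$
Then $V-Z=\nu+s(W-p)$. The weights are independent of the $\chi_j$, and $s\le1/(512\delta^2L)$. Hence, except with probability $2e^{-L}$,
$$|\nu|\le\delta(\sqrt{2sL}+L)\le1/8.$$
This also applies to each test in Step 3, because different nodes choose independently. Assume the bound holds in all tests.

The number rounded in (2) equals $Z+\nu+s(\hat p-p)$. If $|\hat p-p|\le1/(4s)$, it follows that
$$\hat Z=Z,\qquad \hat p^{\,\prime}=p-\nu/s,\qquad |\hat p^{\,\prime}-p|\le1/(8s).$$
The first test has size at most $1/2$, so the initial estimate is accurate enough. By induction, Step 2 ends with error at most $1/(4s_0)$. Thus Step 3, if used, returns $p$ exactly.

If Step 4 is used, then $K_0\ge2$, so $s_0\ge1/(1024\delta^2L)$. Therefore
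$$u:=\frac{L}{K_1s_0}\le\frac{1024\delta^2L^2}{K_1}\le1.$$
Apply Bernstein's inequality to the sum of the $K_1$ variables $\nu$. The output error is at most
$$\delta(\sqrt{2u}+u)\le96\delta^2L/\sqrt{K_1}\le\eta.$$
Since $K_0\le2n$, Bernstein's inequality was used at most $5n$ times. The epoch count follows from the definition of the algorithm. ∎

**Lemma 2 (Averaging).** Let each node hold a number in $[0,1]$. Let $L\ge1$, $0<\eta<1$ and $\ell=\lceil\log_2(2/\eta)\rceil$. Under Assumption 3, node 1 can find the mean within $\eta$ in
$$O\Big(\ell L^5\big(\ln n+\min\{\delta^2n,\delta^4/\eta^2\}/d\big)\Big)$$
epochs, except with probability $10\ell ne^{-L}$. Under Assumption 2 alone, this holds with $\delta=1/2$.

*Proof.* If $\delta L\le1/16$, apply Lemma 1 with accuracy $\eta/2$ to each of the first $\ell$ binary digits.

Otherwise, or under Assumption 2 alone, use flooding. Either all nodes broadcast their numbers, or node 1 broadcasts $\lceil L/\eta^2\rceil$ independent uniform indices and those nodes reply. The cheaper option takes $O(1+\min\{n,L/\eta^2\}/d)$ epochs. By Hoeffding's inequality it fails with probability at most $2e^{-2L}$. Since $\delta>1/(16L)$, this is within the stated bound. ∎

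*Proof of the upper bounds in Theorem 1.* After rescaling, each productive step needs $m+1$ averages with accuracy $\eta=c\varepsilon/\sqrt m$. With $L=C\ln(nm/\varepsilon)$, all calls succeed with probability at least $2/3$, and Lemma 2 gives the stated number of rounds.

Suppose they succeed, and put $X'=x^*+(\varepsilon/8)(X-x^*)$. On $X'$ we have $F\le F^*+\varepsilon/4$ and $g_i^l\le\varepsilon/4$. At a nonproductive step, therefore, $u_t^T(z-x_t)<0$ for all $z\in X'$.

By Grünbaum's theorem [13], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. If the loop runs to completion, the final set has smaller volume than $X'$. So, whether or not the loop stops early, some productive step satisfies $u_t^T(z-x_t)\ge0$ for some $z\in X'$. At that step,
$$F(x_t)\le F(z)+(\varepsilon/8)\|z-x_t\|\le F^*+\varepsilon/2.$$
Selecting the output by estimated cost loses at most a further $\varepsilon/4$. ∎

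*Proof of Theorem 2(a).* We implement the stochastic switching subgradient method [14]. Put $K=\lfloor36/\varepsilon^2\rfloor+1$. From a common initial point, all nodes perform $K$ steps
$$x_{t+1}=\Pi_X(x_t-2u_t/\sqrt K),$$
where $\Pi_X$ is the projection onto $X$. Step 2 of Algorithm 2 detects violated constraints. If there are any, node 1 broadcasts its vector $u_t$. Otherwise the step is productive: node 1 broadcasts a uniform index, and that node broadcasts a cost subgradient $u_t$. Each step takes at most three epochs.

Expanding $\|x_{t+1}-x^*\|^2$ and summing gives $\sum_tu_t^T(x_t-x^*)\le2\sqrt K$. A nonproductive term exceeds $\varepsilon$. A productive term has conditional mean at least $F(x_t)-F^*$ and conditional variance at most 4. By Chebyshev's inequality, with probability at least $3/4$,
$$\sum_{t\text{ productive}}\big(F(x_t)-F^*-\varepsilon\big)\le6\sqrt K-\varepsilon K<0.$$
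Then productive steps exist, and the mean of their iterates is an $\varepsilon$-solution. ∎

### C. Proof of the Lower Bounds

The proof reduces optimization to the following measurement problem. Let $b$ be uniform on $\{0,1\}^N$. Independently let $w=\mathbf 1+\sigma\xi$, where $\xi$ is standard Gaussian. Define $z\in\mathbb R^{2N}$ by
$$z_{ia}=w_i\,\mathbb 1\{b_i=a\},\qquad a\in\{0,1\}.$$
An observer makes $q$ exact linear measurements of $z$. Each is chosen as a Borel function of the earlier answers. It then outputs an estimate $\hat S$ of $S=\sum_ib_i$.

**Proposition 1 (Adaptive counting).** There is an absolute constant $c_0>0$ such that, if $N\ge3$, $0<\sigma^2\le1/\ln N$ and $1\le q\le c_0\sigma^2N$, then every observer satisfies
$$\mathbb P\big(|\hat S-S|\le c_0\sigma\sqrt N\big)\le1/2.$$

The proof has three parts. Lemmas 3–5 compare the answers with a distribution that does not depend on $b$. Lemmas 6 and 7 then find about $\sigma^2N$ bits whose effect is hidden by the uncertain weights of other nodes. Finally, one extra observation makes these bits conditionally independent while leaving their sum uncertain.

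Write the answers as $Y=M(Y)z$, where row $t$ of $M(y)$ depends only on $y_1,\dots,y_{t-1}$. Denote the columns of $M$ by $v_{ia}\in\mathbb R^q$. For $c_0\le1$, the hypotheses give
$$N\ge\sigma^2N\ge1/c_0,\qquad \sigma^{-2}\le N,\qquad q\ln N\le c_0N. \tag{3}$$

The first lemma is the usual likelihood principle for adaptive sensing (cf. [15]), in a form that allows singular laws.

**Lemma 3 (Freezing the measurements).** Let $z$ have one of finitely many possibly degenerate Gaussian laws, indexed by $\alpha$. Let $\Gamma_\alpha^y$ be the law of $M(y)z$ with $y$ held fixed. Then $Y$ has densities $p_\alpha$, with respect to a common measure, with the following property. For almost every $y$ under $\alpha$, if $\Gamma_{\alpha'}^y$ and $\Gamma_\alpha^y$ have the same affine support, then $p_{\alpha'}(y)/p_\alpha(y)$ is the ratio of their Gaussian densities on that support at $y$.

*Proof.* Each row is determined by earlier answers. By induction, conditioning on those answers gives the usual Gaussian conditional law for the corresponding fixed linear equations. Hence the next answer has the same one-dimensional Gaussian conditional law as under $\Gamma_\alpha^y$.

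Dominate these conditional laws by Lebesgue measure plus counting measure on their finitely many atoms, and multiply the resulting densities. Almost surely under $\alpha$, the vector $y$ lies in the support of $\Gamma_\alpha^y$ and avoids all atoms at the nondegenerate steps.

Step $t$ is nondegenerate exactly when the projection of the support onto the first $t$ coordinates gains a dimension. Laws with the same support therefore have the same nondegenerate steps, and these coordinates parametrize the support. The two products are the Gaussian densities in these coordinates. ∎

We use the following result of Batson, Spielman and Srivastava [16]. For any vectors $u_i\in\mathbb R^q$ with $G=\sum_iu_iu_i^T$, there are weights $s_i\ge0$, at most $4q$ of them nonzero, with $G\preceq\sum_is_iu_iu_i^T\preceq9G$.

Let $\mathcal K$ consist of the vectors in $\{0,1,\dots,36N\}^{2N}$ with at most $4q$ nonzero entries. Thus $|\mathcal K|\le(73N^2)^{4q}$. For $\kappa\in\mathcal K$ put $G_\kappa=\sum_{i,a}\kappa_{ia}v_{ia}v_{ia}^T$.

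**Lemma 4 (Short descriptions).** If $G$ is the sum of $vv^T$ over at most $N$ columns of $M$, then $G\preceq G_\kappa\preceq19G$ for some $\kappa\in\mathcal K$.

*Proof.* Choose coordinates on the range of $G$ in which $G=I$. Discard the columns of squared norm below $1/(2N)$. The remaining sum is at least $I/2$. Apply [16] to it and set $\kappa=\lceil2s\rceil$ entrywise. Then $I\preceq G_\kappa\preceq18I+I$. Each weight satisfies $s_i\|u_i\|^2\le9$, so $\kappa_i\le36N$. ∎

**Lemma 5 (Removing adaptivity).** There is a probability measure $Q$, not depending on $b$, such that for every $b$ and every Borel set $E$,
$$\mathbb P\big(Y\in E,\ \|w\|^2\le9N\mid b\big)\le e^{Cq\ln N}Q(E).$$

*Proof.* Let $Q$ be the law of the answers when $\kappa$ is uniform on $\mathcal K$ and $z\sim\mathcal N(0,N\operatorname{diag}\kappa)$.

Fix $b$ and $y$. Put $G=\sum_iv_{ib_i}v_{ib_i}^T$ and choose $\kappa$ by Lemma 4. The two frozen laws are
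$$\mathcal N\Big(\sum_iv_{ib_i},\ \sigma^2G\Big)\quad\text{and}\quad\mathcal N(0,NG_\kappa).$$
Both have support equal to the range of $G$. If $y=\sum_iw_iv_{ib_i}$ and $\|w\|^2\le9N$, then $y^TG_\kappa^+y\le y^TG^+y\le9N$. Lemma 3 gives, for almost all such $y$,
$$p_b(y)\le e^{9/2}(19N/\sigma^2)^{q/2}\sum_{\kappa\in\mathcal K}p_\kappa(y).$$
Integrate over $E$ and use (3). ∎

Let $J$ be a uniformly random subset of $\{1,\dots,N\}$, independent of everything else, and put
$$G_J=\sum_{j\in J}v_{jb_j}v_{jb_j}^T.$$

**Lemma 6 (Masking).** Let $M=M(Y)$ and let $c_0$ be small enough. With probability at least $0.98$, we have $\|w\|^2\le9N$ and there is a set $H\subset J^c$ with $|H|\ge N/4$ and
$$\sum_{i\in H}\big(v_{i0}v_{i0}^T+v_{i1}v_{i1}^T\big)\preceq76\,G_J. \tag{4}$$

*Proof.* First fix $M$, so that only $b$ and $J$ are random. For an index set $E$, let $\phi_{\kappa,a}(E)$ be the least number of indices that must be deleted from $E$ so that the remaining sum of $v_{ia}v_{ia}^T$ is at most $G_\kappa$. Changing one element of $E$ changes $\phi_{\kappa,a}$ by at most one.

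For $e\in\{0,1\}$, put $J_e=\{i\in J:b_i=e\}$ and $H_e=\{i\notin J:b_i=e\}$. Each of these four sets contains each index independently with probability $1/4$. So $\phi_{\kappa,a}$ has the same mean on all four.

By the bounded differences inequality [12], each deviation from this mean exceeds $N/40$ with probability at most $2e^{-N/800}$. Thus, except with probability $17|\mathcal K|e^{-N/800}$, all these deviations are at most $N/40$ and also $|J^c|\ge9N/20$.

On this event choose $\kappa$ with $G_J\preceq G_\kappa\preceq19G_J$. Then $\phi_{\kappa,a}(J_a)=0$, and hence $\phi_{\kappa,a}(H_e)\le N/20$ for all $a,e$. Make these four sets of deletions from $J^c$. At least $9N/20-4N/20=N/4$ indices remain, and their sum in (4) is at most $4G_\kappa\preceq76G_J$.

Now let $E_{b,J}$ be the set of $y$ for which $M(y)$ admits no such $H$. By Lemma 5 and Fubini's theorem,
$$\mathbb P\big(Y\in E_{b,J},\ \|w\|^2\le9N\big)\le e^{Cq\ln N}\,\mathbb E\,Q(E_{b,J})\le17|\mathcal K|e^{Cq\ln N-N/800}.$$
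By (3), this is at most $0.01$ for small $c_0$. Also $\mathbb P(\|w\|^2>9N)\le\mathbb P(\|\xi\|^2>4N)\le0.01$. ∎

The next lemma is a standard selection result of Kashin–Tzafriri type. We include a proof by the barrier method of [16].

**Lemma 7 (Selection).** Let $u_1,\dots,u_K\in\mathbb R^q$ satisfy $\sum_iu_iu_i^T\preceq I$. For every integer $h\le K/2$, some $h$ of them satisfy $\sum u_iu_i^T\preceq\frac{4(q+h)}KI$.

*Proof.* We maintain $B\prec tI$ and $\Psi(B,t):=\operatorname{tr}(tI-B)^{-1}\le K/4$, starting from $B=0$ and $t=4q/K$.

Put $t'=t+4/K$, $P=(t'I-B)^{-1}$ and $\gamma=\Psi(B,t)-\Psi(B,t')$. Then $\gamma\ge(4/K)\operatorname{tr}P^2$, so
$$\sum_i\big(u_i^TP^2u_i/\gamma+u_i^TPu_i\big)\le K/2.$$
At least $K/2$ vectors are unused, so one of them, say $u$, has summand at most one. Then $u^TPu<1$, which gives $B+uu^T\prec t'I$. By the Sherman–Morrison formula,
$$\Psi(B+uu^T,t')=\Psi(B,t')+\frac{u^TP^2u}{1-u^TPu}\le\Psi(B,t).$$
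Repeat this step $h$ times. ∎

*Proof of Proposition 1.* Put $h=\lfloor10^{-6}\sigma^2N\rfloor$. For small $c_0$ we have $q\le h$. With $M=M(Y)$, define
$$r_i=\sigma^{-1}w_i\,(G_J^+)^{1/2}(v_{i1}-v_{i0}),\qquad i\notin J.$$

*Choosing the hidden bits.* On the event of Lemma 6, at most $N/9$ indices have $|w_i|>9$. Removing them from $H$ leaves at least $N/8$ indices. By (4), their sum of $r_ir_i^T$ is at most $2\cdot81\cdot76\,\sigma^{-2}I$. Lemma 7 then yields a set $U\subset J^c$ of size $h$ such that
$$R:=(r_i)_{i\in U}\ \text{ satisfies }\ R^TR\preceq I,\qquad v_{i0},v_{i1}\in\operatorname{range}G_J\quad(i\in U). \tag{5}$$
Whether a set satisfies (5) depends only on $\mathcal F=(Y,J,b_J,w_{J^c})$. Whenever such sets exist, let $U$ be the lexicographically first. It is then a function of $\mathcal F$.

*Their conditional law.* Given $(J,b_J,w_{J^c})$, the bits $b_{J^c}$ are uniform. Each value of them makes $z$ Gaussian, with frozen covariance $\sigma^2G_J$. By (5), changing $b_U$ does not change the frozen support. Lemma 3 and Bayes' rule give
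$$\mathbb P(b_U=e\mid\mathcal F,b_{U^c})\ \propto\ \exp\big(-\tfrac12\|\rho-Re\|^2\big),\qquad e\in\{0,1\}^U, \tag{6}$$
where
$$\rho=\sigma^{-1}(G_J^+)^{1/2}\Big(Y-\sum_{j\in J}v_{jb_j}-\sum_{i\in J^c\setminus U}w_iv_{ib_i}-\sum_{i\in U}w_iv_{i0}\Big).$$

At the true bits, $\rho-Rb_U=(G_J^+)^{1/2}\sum_{j\in J}\xi_jv_{jb_j}$. Its norm equals that of the projection of $\xi_J$ onto the row space of $(v_{jb_j})_{j\in J}$. Condition on $(J,b,w_{J^c})$ and orthonormalize these rows in order. Each new direction is determined by earlier answers, and the component of $\xi_J$ along it is conditionally standard normal. The squared projection therefore has mean at most $q$. Consequently,
$$\|\rho-Rb_U\|\le10\sqrt h$$
except with probability $0.01$.

*Making them independent.* We use a Gaussian decomposition familiar from spin systems [17]. Put $B=(I-R^TR)^{1/2}$ and reveal also $Y'=Bb_U+\xi'$, where $\xi'$ is an independent standard Gaussian vector in $\mathbb R^h$. This multiplies (6) by $\exp(-\frac12\|Y'-Be\|^2)$. Since $R^TR+B^2=I$ and $e_i^2=e_i$, the new conditional law is proportional to
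$$\prod_{i\in U}\exp\big((\psi_i-\tfrac12)e_i\big),\qquad \psi=R^T\rho+BY'=b_U+R^T(\rho-Rb_U)+B\xi'.$$
The hidden bits are now independent.

Except with a further probability $0.01$, we have $\|\xi'\|\le10\sqrt h$, and hence $\|\psi\|\le21\sqrt h$. For any such $\psi$, at least $h/2$ of the bits have log-odds at most 31 in absolute value. The conditional characteristic function of $S$ then has modulus at most $e^{-cht^2}$ for $|t|\le\pi$. By Fourier inversion, each value of $S$ has conditional probability at most $C/\sqrt h$.

The estimate $\hat S$ is determined by the revealed information. Therefore, by (3),
$$\mathbb P\big(|\hat S-S|\le c_0\sigma\sqrt N\big)\le0.04+\frac{C(2c_0\sigma\sqrt N+1)}{\sqrt h}\le0.04+C(c_0+\sqrt{c_0}).$$
This is at most $1/2$ for small $c_0$. ∎

It remains to turn a mixing algorithm into an observer.

*Proof of the lower bounds in Theorem 1.* Since $T_\infty\ge T_{1/2}$, it suffices to treat $T_\delta$. Take $X$ to be the unit ball, and write $x$ for the first coordinate.

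*The network.* For a probability vector $\pi$, let $A^k=\mathbf 1\pi^T$ when $k\equiv-1\pmod D$, and let $A^k=I$ otherwise. Every product of $D$ consecutive matrices equals $\mathbf 1\pi^T$. An algorithm with $T$ rounds communicates only $\tau=\lfloor T/D\rfloor$ times.

We must have $\tau\ge1$. Otherwise node 1, with $f_1=0$, cannot tell whether all other costs are $x$ or all are $-x$.

For a small constant $c_1$, put
$$N=\min\Big\{n,\Big\lceil\frac{c_1\delta^2}{\varepsilon^2\ln(1/\varepsilon)}\Big\rceil\Big\},\qquad \sigma^2=\frac{\delta^2}{18\ln(20N)},\qquad \Delta=c_0\sigma\sqrt N.$$
Then $\sigma^2N\ge c\Phi/\ln^2(n/\varepsilon)$, so it suffices to prove $d\tau\ge c\sigma^2N$. We may assume $\sigma^2N\ge1$. The choice of $c_1$ then ensures $8N\varepsilon\le\Delta$.

Form $N$ blocks of $r=\lfloor n/N\rfloor$ nodes, with node 1 in block 1. Give every node of block $i$ the weight $w_i$, give leftover nodes weight one, and normalize to obtain $\pi$. With probability at least $0.9$, all $|w_i-1|\le\delta/3$. In that case Assumption 3 holds.

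*The costs.* For a threshold $t\in[0,N]$, give block $i$ the cost $(b_i-t/N)x$ and leftover nodes the cost zero. Then
$$F(x)=\frac rn(S-t)x,\qquad \frac rn\ge\frac1{2N}.$$
If $|S-t|>\Delta/4$, the slope exceeds $\varepsilon$ in absolute value. Every $\varepsilon$-solution then reveals the sign of $S-t$.

*The simulation.* The observer first measures $\sum_iw_i$, $z_{11}$ and $\sum_iz_{i1}$. The first gives the normalizing constant, and the second almost surely reveals $b_1$.

All nodes receive the same vector in a communicating round. Knowing these vectors and the seed, the observer can compute the next message of every node for each value of that node's bit. Each coordinate of the next reception is therefore a known affine function of $z$. So $d\tau$ measurements simulate a whole run, including the output of node 1.

With probability at least $0.99$, the third measurement is within $10\sigma\sqrt N$ of $S$. Round it to an integer, and bisect the part of $[0,N]$ within $11\sigma\sqrt N$ of that integer. Decide each comparison by the majority of a constant number of runs with independent seeds.

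A constant number of comparisons reduces the interval to length at most $\Delta$. When Assumption 3 holds, with probability at least $0.9$ all comparisons with $|S-t|>\Delta/4$ are correct. Then $S$ stays within $\Delta/4$ of the current interval, and the final midpoint is within $\Delta$ of $S$.

This observer uses at most $Cd\tau$ measurements and succeeds with probability at least $0.79$. Fix the seeds so that the same holds for a deterministic observer. Proposition 1 now gives $Cd\tau>c_0\sigma^2N$. ∎

*Proof of Theorem 2(b).* Use the same simulation with $N=n$ and $D=1$. Here $x^*=S/n$. By Markov's inequality, after $k=O(\ln n)$ rounds, rounding $nx_1^k$ gives $S$ with probability at least $0.9$ on every admissible matrix. The observer thus succeeds with probability at least $0.81$ using $dk+2$ measurements. Proposition 1 gives $dk+2>c_0\delta^2n/(18\ln(20n))$. ∎

## V. Conclusion

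For mixing algorithms in fixed decision dimension, imbalance $\delta$ costs $\min\{\delta^2n,\delta^4/\varepsilon^2\}$ transmitted variables per node, up to logarithmic factors. This cost can be paid in augmented variables or in rounds, which gives the tradeoff between the two goals raised in [1].

The bounds are worst-case over networks with a known window $D$. The lower bound does not cover nodes that read individual messages or know the weights. The exact dependence on $m$ and the logarithmic factors remain open.
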